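# Robust estimation of a matrix mean with bounded relative standard deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber showed that the mean of a nonnegative random variable with relative standard deviation at most $c$ can be found to relative error $\epsilon$, with failure probability $\delta$, from $\lceil [2c^2\epsilon^{-2}+2(1+c^2)/(1-\epsilon^2)]\ln(2/\delta)\rceil$ draws. We ask what happens when the draws are $d\times d$ positive semidefinite matrices and the relative error must be small in every direction at once. We show that $\lceil[2c^2\epsilon^{-2}+32(1+c^2)]\ln(2d/\delta)\rceil$ draws always suffice, whatever the condition number of the mean. For $\epsilon$ below a threshold depending only on $c$, the constant 32 drops to 2, so Huber's bound holds with $2/\delta$ changed to $2d/\delta$. The leading term is optimal. The estimate solves a matrix form of Huber's equation and can be computed by gradient descent.

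## 1 Introduction

Consider a Monte Carlo algorithm whose target is a real positive definite $d\times d$ matrix $M$. It has access to independent identically distributed (iid) draws $X_1,\dots,X_n$ of a positive semidefinite matrix $X$ with $\mathbb E[X]=M$. Covariance matrices and Fisher information matrices are estimated in this way. Their eigenvalues can differ by many orders of magnitude, so accuracy is best measured in the Loewner order $\preceq$.

**Definition 1.** An estimate $\hat M$ is a *matrix $(\epsilon,\delta)$-randomized approximation scheme* (matrix $(\epsilon,\delta)$-ras) if
$$\mathbb P\big((1-\epsilon)M\preceq\hat M\preceq(1+\epsilon)M\big)\ge1-\delta .$$

Our only assumption is that, for a known $c>0$,
$$\mathbb E[(X-M)M^{-1}(X-M)]\preceq c^2M. \tag{1}$$
When $d=1$ this bounds the relative standard deviation by $c$. For that case Huber [8] attained the leading term $2c^2\epsilon^{-2}\ln(1/\delta)$, building on Catoni [3]. In [9] he made the remaining nuisance factor second order in $\epsilon$. His sample size can be written
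$$\Big\lceil\Big[\frac{2c^2}{\epsilon^{2}}+\frac{2(1+c^2)}{1-\epsilon^2}\Big]\ln\frac2\delta\Big\rceil. \tag{2}$$
The estimate is a root $m$ of $\sum_i h(\lambda(X_i/m-1))$, where $h$ is a bounded nondecreasing function. Because the sum is monotone in $m$, its sign only has to be checked at two points.

The equation makes sense for matrices, but that argument does not. The function $h$ fails to preserve the Loewner order, and the two points become the whole boundary of a convex body. Is the sample size still achievable?

The closest matrix results are the following.

- Theorem 3.1 of Minsker [11], applied to $M^{-1/2}X_iM^{-1/2}-I$, uses $2c^2\epsilon^{-2}\ln(2d/\delta)$ draws. Forming these matrices requires knowing $M$.
- Minsker and Wei [12] treat absolute error $t$ with centered variance $\sigma^2$. Their guarantee needs $23^2\sigma^2t^{-2}\ln((4d+1)/\delta)$ draws, and also needs $n$ to exceed a multiple of an effective rank.
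- Ostrovskii and Rudi [13] meet Definition 1 when $X=ZZ^T$ and $\mathbb E\langle Z,u\rangle^4\le L(\mathbb E\langle Z,u\rangle^2)^2$ for all $u$. Their guarantee needs $48^2Ld\epsilon^{-2}\ln(4d/\delta)$ draws, with a second requirement on $n$ that grows with the logarithm of the condition number of $M$.

Our main result is that the scalar sample size carries over.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. Under (1), there is a matrix $(\epsilon,\delta)$-ras using at most $\lceil K\ln(2d/\delta)\rceil$ draws for each of the following values of $K$.*

*(a) $K=2c^2\epsilon^{-2}+2(1+c^2)\epsilon^{-1}+2$.*

*(b) $K=2c^2\epsilon^{-2}+32(1+c^2)$.*

*(c) $K=2c^2\epsilon^{-2}+2(1+c^2)$, provided $\epsilon\le\epsilon_0(c)$. Here $\epsilon_0(c)>0$ does not depend on $d$ or $\delta$.*

**Theorem 2.** *Fix $c$ and $\epsilon$, and let $d/\delta\to\infty$ with $\delta\le1/2$. Any matrix $(\epsilon,\delta)$-ras that uses $n$ draws and is valid under (1) has*
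$$n\ge(2c^2\epsilon^{-2}-2c^2-o(1))\ln(2d/\delta).$$

So the optimal coefficient of $\ln(2d/\delta)$ is $2c^2\epsilon^{-2}+O(1+c^2)$. For instance, with $c=2$ and $\epsilon=0.05$ it lies between 3192 and 3360.

In the setting of [13], normalize so that $M=I$. Cauchy–Schwarz gives $u^T\mathbb E[X^2]u=\sum_j\mathbb E[Z_j^2\langle Z,u\rangle^2]\le Ld$ for unit $u$. Part (a) then gives $K\le2(1+\epsilon)Ld\epsilon^{-2}$. This replaces $48^2$ by $2(1+\epsilon)$ and removes the condition number.

The kurtosis assumption is stronger than (1), and under it other estimators can replace $d\ln(d/\delta)$ by $d+\ln(1/\delta)$; see [1]. For $d=1$ and absolute error, optimal exponential rates are obtained in [16].

Section 2 defines the estimators and proves Theorem 1. Section 3 explains how to compute them. Section 4 proves Theorem 2 and shows that an order preserving estimator cannot achieve part (b).

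## 2 Matrix $\Psi$-estimators

Functions act on symmetric matrices through their eigenvalues. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. Throughout, set
$$\kappa=1+c^2,\qquad g=1/K,\qquad \eta=g^2/200,\qquad n=\lceil K\ln(2d/\delta)\rceil .$$

Let $\psi:[0,\infty)\to\mathbb R$ be continuously differentiable, nondecreasing, and eventually constant. For $N\succ0$, form
$$\Psi(N)=\frac1n\sum_{i=1}^n\psi(N^{-1/2}X_iN^{-1/2}).$$
The estimate $\hat M$ is any $N$ with $\|\Psi(N)\|_F\le\eta$, and is arbitrary if there is none. For rank one draws, $\Psi(N)=0$ is an equation of Maronna's type [10].

If $N=BB^T$, then $B^{-1}X_iB^{-T}$ is conjugate to $N^{-1/2}X_iN^{-1/2}$ by an orthogonal matrix that does not depend on $i$. So the set of allowed estimates is equivariant under changes of basis, and in the analysis we may assume
$$M=I,\qquad \mathbb E[(X-I)^2]\preceq c^2I,\qquad \mathbb E[X^2]\preceq\kappa I.$$
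We must show that $\hat M$ lies in $\mathcal B=\{N:\|N-I\|\le\epsilon\}$.

In place of monotonicity we use geodesic convexity, a standard tool for scatter matrices [5]. The formula $\rho(N,N')=\|\ln(N^{-1/2}N'N^{-1/2})\|_F$ defines a metric. Any two points are joined by a geodesic $N_t=N^{1/2}e^{tH}N^{1/2}$ with $H$ symmetric, and this curve has speed $\|H\|_F$ [2, Chapter 6].

**Lemma 1.** *Let $\Lambda=(\psi(\infty)-\psi(0))/2+\sup_y y\psi'(y)$. There is a continuous function $F$ such that along every geodesic,*
$$\frac{d}{dt}F(N_t)\Big|_{t=0}=-\operatorname{tr}(H\Psi(N)),\qquad 0\le\frac{d^2}{dt^2}F(N_t)\le\Lambda\|H\|_F^2 .$$

*Proof.* By averaging, it suffices to treat one draw $X$. Let $\Phi(y)=\int_0^y(\psi(s)-\psi(0))s^{-1}ds$ and
$$F(N)=\operatorname{tr}\Phi(N^{-1/2}XN^{-1/2})-\psi(0)\ln\det N.$$
The matrix $Y=e^{-tH/2}N^{-1/2}XN^{-1/2}e^{-tH/2}$ has the same eigenvalues as $N_t^{-1/2}XN_t^{-1/2}$, and $dY/dt=-(HY+YH)/2$. Hence the first derivative of $F(N_t)$ is $-\operatorname{tr}(H\psi(Y))$.

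Write $H$ in an eigenbasis of $Y$. By the Daleckii–Krein formula [2], the second derivative is
$$\sum_{j,k}H_{jk}^2\,\frac{\psi(y_k)-\psi(y_j)}{y_k-y_j}\cdot\frac{y_j+y_k}2,$$
where the quotient means $\psi'(y_j)$ if $y_j=y_k$. For $y_j\le y_k$, the coefficient of $H_{jk}^2$ equals $(\psi(y_k)-\psi(y_j))/2+y_j\psi'(y)$ for some $y\in[y_j,y_k]$. This lies in $[0,\Lambda]$. ∎

**Lemma 2.** *Suppose that for both signs, all $N\in\mathcal B$, and all unit vectors $u$,*
$$Nu=(1\pm\epsilon)u\quad\Longrightarrow\quad\pm u^T\Psi(N)u<-\eta. \tag{3}$$
*Then $\Psi$ has a root in $\mathcal B$, and every $N'$ with $\|\Psi(N')\|_F\le\eta$ lies in $\mathcal B$.*

*Proof.* Let $0\le\theta\le\eta$ and minimize $F_\theta=F+\theta\rho(\cdot,N')$ over the compact set $\mathcal B$. A boundary point has an eigenvector $u$ as in (3). The geodesic with $H=\mp uu^T$ moves that eigenvalue inward and fixes the others. Along it $F$ initially falls at a rate exceeding $\eta$, while $\theta\rho$ rises at rate at most $\eta$. So every minimizer is interior. Taking $\theta=0$ gives a root.

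Now take $\theta=\eta$, and let $N^*$ be a minimizer closest to $N'$. Suppose $N^*\ne N'$. On the geodesic from $N'$ to $N^*$, the function $F_\eta$ is convex, with initial slope at least $(\eta-\|\Psi(N')\|_F)\|H\|_F\ge0$. It is therefore nondecreasing. The points just before $N^*$ lie in $\mathcal B$, so they are minimizers closer to $N'$. This is a contradiction. ∎

The only probabilistic tool in this section is the matrix Chernoff bound.

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be iid symmetric matrices with $\mathbb E[e^{Z_1}]\preceq\xi I$. With probability at least $1-\delta/2$, we have $n^{-1}\sum_iZ_i\prec(\ln\xi+g)I$.*

*Proof.* By Theorem 3.6 of [15], the chance that $\sum_iZ_i$ has an eigenvalue of at least $t$ is at most $e^{-t}\operatorname{tr}\exp(n\ln\mathbb E[e^{Z_1}])\le de^{-t}\xi^n$. Take $t=n(\ln\xi+g)$. ∎

It remains to deduce (3), for all boundary points at once, from two applications of Lemma 3.

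### 2.1 A first order nuisance factor

The logarithm preserves the Loewner order, which makes it a natural first choice. The resulting equation is a relative of the generalized Karcher equations of [14].

*Proof of Theorem 1(a).* Here $K=2(1+\epsilon)(c^2+\epsilon)\epsilon^{-2}$. Put
$$\nu=\frac{\epsilon}{c^2+\epsilon},\quad\lambda=(1-\epsilon)\nu,\quad \xi_+=1+\frac\lambda{1+\epsilon},\quad\xi_-=1-\frac{\nu}{1+\nu\kappa},\quad\tau=\frac12\ln\frac{\xi_+}{\xi_-}.$$
Multiplying out gives $\xi_+\xi_-=(c^2+\epsilon\kappa)/(c^2+\epsilon\kappa+\epsilon^2)=1-2g$.

Let $\psi(y)=\ln(1+\lambda y)-\tau$ for $y\le y^*=2e^{n\tau}/((1-\epsilon)\lambda)$. Beyond $y^*$, multiply the derivative by a continuous cutoff that falls from 1 to 0 on $[y^*,2y^*]$.

Clearly $\mathbb E[I+\lambda X/(1+\epsilon)]=\xi_+I$. For $s\ge0$,
$$\frac1{1+s}\le\frac1{1+s}+\frac{s(s-\nu\kappa)^2}{(1+s)(1+\nu\kappa)^2}=1-\frac{s(1+2\nu\kappa-s)}{(1+\nu\kappa)^2}.$$
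Substituting $\nu X$ for $s$ gives $\mathbb E[(I+\nu X)^{-1}]\preceq\xi_-I$. Also $\frac12\ln(1-2g)+g\le-g^2$. So by Lemma 3, with probability at least $1-\delta$, both signs satisfy
$$\pm\Big[\frac1n\sum_i\ln\Big(I+\frac{\lambda X_i}{1\pm\epsilon}\Big)-\tau I\Big]\prec-g^2I. \tag{4}$$
The logarithms are positive semidefinite, so (4) forces $\|X_i\|\le2e^{n\tau}/\lambda$. The cutoff is therefore inactive for $N\in\mathcal B$.

If $Nu=mu$, then
$$u^T\ln(I+\lambda N^{-1/2}X_iN^{-1/2})u=\int_1^\infty\Big[\frac1s-m\,u^T(sN+\lambda X_i)^{-1}u\Big]ds .$$
Inversion reverses the Loewner order. So replacing $N\in\mathcal B$ by $mI$ can only raise this integral when $m=1+\epsilon$, and can only lower it when $m=1-\epsilon$. Hence (4) implies (3), and Lemma 2 applies. ∎

### 2.2 A second order nuisance factor

Part (a) implies part (b) when $\epsilon\ge1/15$, so assume $\epsilon\le1/15$. Define
$$h(v)=\begin{cases}v/(1+v^2/6),&|v|\le\sqrt6,\\ \operatorname{sign}(v)\sqrt6/2,&|v|>\sqrt6,\end{cases}\qquad\lambda=\frac{\epsilon}{c^2+16\kappa\epsilon^2},\qquad\psi(y)=h(\lambda(y-1)).$$
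Note that $\lambda\epsilon\le1/16$ and $\lambda c^2\le\epsilon$. To treat both tails together, let $\ell=\pm\lambda$ and write
$$D=N-I,\qquad V=\ell(X-I),\qquad W=N^{-1/2}(V-\ell D)N^{-1/2}.$$
Since $h$ is odd, $h(W)=\pm\psi(N^{-1/2}XN^{-1/2})$.

**Lemma 4.** *Suppose that for each sign there is a function $f$ such that*
$$N^{1/2}h(W)N^{1/2}+\ell D\preceq f(V)\quad\text{for all }N\in\mathcal B\text{ and }X\succeq0, \tag{5}$$
*and $\mathbb E[e^{f(V)}]\preceq\xi I$ with $\lambda\epsilon-\ln\xi\ge g+2\eta$. Then (3) holds with probability at least $1-\delta$.*

*Proof.* Average (5) over the draws and apply Lemma 3 to the right side, which does not involve $N$. When $Nu=(1\pm\epsilon)u$, we obtain $\pm(1\pm\epsilon)u^T\Psi(N)u<\ln\xi+g-\lambda\epsilon\le-2\eta$. ∎

Let $A(v)=1+v+v^2/2$. Catoni's method rests on the inequality $h\le\ln A$. The two sides differ by a quartic term near zero, and we will spend this slack on the failure of $N$ and $X$ to commute. Slack in Catoni's inequality was used for a different purpose in [6].

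First we place a rational function between $h$ and $\ln A$. For $b\in\{0,5/24\}$, let
$$R(v)=1+bv+v^2/6,\qquad r_b(v)=v-\frac{v^3}{6R(v)},\qquad q(v)=\frac{|v|}{\sqrt{R(v)}}.$$

**Lemma 5.** *The inequalities $h\le r_b$ and $r_b+aq^4\le\ln A$ hold in each of these cases:*

*(i) $b=5/24$, $a=1/36$, and $v\in\mathbb R$;*

*(ii) $b=5/24$, $a=1/16$, and $v\ge-1$;*

*(iii) $b=0$, $a=1/9$, and $v\le1/10$.*

*Proof.* For $v\le\sqrt6$ we have $h\le r_0\le r_{5/24}$. Also $r_b(v)\ge6b$ whenever $v\ge6b/(1-6b^2)$. So $r_{5/24}\ge5/4>h$ on $[\sqrt6,\infty)$.

The function $\ln A-r_b-aq^4$ vanishes at 0. Its derivative is $v^3P(v)/(6AR^3)$, where
$$P=\big[3-4b+(2/3+2b-3b^2)v+v^2/6\big]R-12a(2+bv)A .$$
The function is therefore nonnegative on any interval containing 0 on which $P\ge0$.

In case (i),
$$4608P=(6912+3080v+391v^2)+v^2(1100+732v+128v^2),$$
and both quadratics have negative discriminant.

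In case (ii), $4608P=3072-1160v-829v^2+532v^3+128v^4$. This is at least $3072-829-532$ on $[-1,0]$. For $v\ge0$, use $128v^4-829v^2\ge-1343$ and $532v^3-1160v\ge-660$.

In case (iii), $36P=12-72v-24v^2+4v^3+v^4$, which is positive on $[0,1/10]$. It has at most two negative roots by Descartes' rule, and $P(-6)>0>P(-5)$. So the only negative local minimizer of $\ln A-r_0-q^4/9$ is in $(-6,-5)$. The derivative formula with $a=0$ shows that $\ln A-r_0$ decreases on $(-\infty,0)$. Hence on $(-6,-5)$,
$$\ln A-r_0\ge\ln 8.5+30/31>3>144/49\ge q^4/9.\qquad∎$$

The advantage of $r_b$ is that its dependence on $N$ can be computed exactly. Let
$$\omega=(1/6-b^2/4)^{1/2},\qquad w=b/2+\mathrm i\omega,\qquad\beta=\frac{|w|}{6\omega},\qquad p(v)=\operatorname{Re}\frac{v}{1+wv}.$$
Then $R=|1+wv|^2$, $|p|\le q$, and $v/(1+wv)=p-\mathrm i\omega q^2$. Real and imaginary parts of matrices are taken entrywise, and transposes involve no conjugation.

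**Lemma 6.** *Let $N\in\mathcal B$, let $V$ be real symmetric, and let $u$ be a real unit vector. Put*
$$G=N^{-1/2}(I+wW)^{-1}N^{-1/2},\qquad S=(V+\ell I)(I+wV)^{-1},\qquad z=DSu.$$
*For any $a>0$, let $\phi=r_b+aq^4+\epsilon^2(p+\ell)^2/(36a)+\beta\lambda\epsilon q^2$. Then*
$$u^T\big[N^{1/2}r_b(W)N^{1/2}+\ell D\big]u\le u^T\phi(V)u+\frac{\operatorname{Im}(z^TGz)}{6\omega}. \tag{6}$$

*Proof.* Let $Z=V-\ell D$ and $J=V(I+wV)^{-1}$. Since $r_b(v)=v+\operatorname{Im}[v^2/(1+wv)]/(6\omega)$, the matrix on the left of (6) is $V+\operatorname{Im}(ZGZ)/(6\omega)$.

We have $G^{-1}=I+wV+(1-w\ell)D$ and $S=\ell I+(1-w\ell)J$. It follows that $Z=G^{-1}J-DS=JG^{-1}-SD$. Multiplying out,
$$ZGZ=VJ-\big[\ell(JD+DJ)+JDJ\big]+w\ell JDJ+SDGDS.$$
Evaluate each of the four terms at $u$, take imaginary parts, and divide by $6\omega$.

The first term combines with $V$ to give $u^Tr_b(V)u$. The second gives
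$$\tfrac13\,(q(V)^2u)^TD\,(p(V)+\ell I)u\le a\|q(V)^2u\|^2+\frac{\epsilon^2}{36a}\|(p(V)+\ell I)u\|^2 .$$
The third gives at most $\beta\lambda\epsilon\|Ju\|^2=\beta\lambda\epsilon\,u^Tq(V)^2u$. The fourth gives the last term of (6). ∎

For both remaining parts of the theorem, note that
$$\|z\|^2\le\epsilon^2u^T(V+\ell I)^2R(V)^{-1}u. \tag{7}$$

*Proof of Theorem 1(b).* Here $\lambda\epsilon=2g$. For both signs take $b=5/24$ and $a=1/36$. Then
$$1/R\le1/(6\omega^2)<1.07,\qquad q\le1/\omega<2.54,\qquad\beta<0.173,\qquad\|G\|/(6\omega)<0.47 .$$
In particular $(v+\ell)^2/R\le1.07(q+\lambda)^2$. So Lemma 5(i), (6), and (7) give (5) with
$$f=\ln A+x,\qquad x=1.51\,\epsilon^2(q+\lambda)^2+0.18\,\lambda\epsilon q^2 .$$

Since $\epsilon\le1/15$ and $\lambda\epsilon\le1/16$, we have $x<0.16$, and so $e^x\le1+1.1x$. The quadratic $3.1R-A=2.1-17v/48+v^2/60$ is positive, so $Aq^2\le3.1v^2$. Cauchy–Schwarz gives $(q+\lambda)^2\le4.1(q^2/3.1+\lambda^2)$. Therefore
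$$e^f\le A+1.1\big[6.2\,\epsilon^2(v^2+\lambda^2A)+0.56\,\lambda\epsilon v^2\big]. \tag{8}$$

The right side is quadratic in $v$. Use $\mathbb E[V]=0$ and $\mathbb E[V^2]\preceq\lambda^2c^2I$, together with $\lambda c^2\le\epsilon$ and $\lambda^2c^2\le1/16$. This yields
$$\mathbb E[e^{f(V)}]\preceq(1+\lambda^2c^2/2+8\kappa\epsilon^2\lambda^2)I=(1+g)I .$$
Finally, $2g-\ln(1+g)\ge g+g^2/3$. Lemmas 4 and 2 complete the proof. ∎

For part (c) we keep the same $\psi$. Since $X\succeq0$, each tail only sees a half line, and a different bound can be used on each.

*Proof of Theorem 1(c).* Fix $c$ and let $\epsilon\to0$, so that $\lambda=\epsilon/c^2+O(\epsilon^3)$. All error terms below are uniform in $v$, $d$, $N$, and $X$.

When $\ell=\lambda$, both $V$ and $W$ are $\succeq-\lambda I$, and we take $a,b$ from Lemma 5(ii). When $\ell=-\lambda$, both are $\preceq\lambda I$, and we take $a,b$ from Lemma 5(iii). From $\operatorname{Im}G=-\omega N^{-1/2}WR(W)^{-1}N^{-1/2}$ we get
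$$\frac{\operatorname{Im}G}{6\omega}\preceq(\zeta+O(\epsilon))I,$$
with $\zeta=0$ in the first case and $\zeta=\sqrt6/12$ in the second.

Let $E=\epsilon q^4+\epsilon^3(q^2+\epsilon^2)$, and write $z=z_1+\mathrm iz_2$ with $z_1,z_2$ real. By (7) and the formula $\operatorname{Im}S=-\omega V(V+\ell I)R(V)^{-1}$,
$$\|z\|^2=O(\epsilon^2)\,u^T(q^2+\epsilon^2)(V)u,\qquad\|z_2\|^2=O(\epsilon^2)\,u^T(q^4+\epsilon^2q^2)(V)u.$$
Hence
$$|z^TGz-z_1^TGz_1|\le2\|G\|\|z\|\|z_2\|\le\|G\|\big(\epsilon\|z\|^2+\epsilon^{-1}\|z_2\|^2\big)=O(u^TE(V)u).$$
So the last term of (6) is covered by adding $\zeta\epsilon^2(v+\ell)^2/R+O(E)$ to $\phi$.

The function $q$ is within constant factors of $\min(|v|,1)$. It follows that $p+\ell$ and $(v+\ell)/\sqrt R$ both equal $(v+\ell)/\sqrt A+O(q(q+\epsilon))$, and that $q^2=v^2/A+O(q^3)$. Making these replacements in the terms with coefficient of order $\epsilon^2$ costs $O(\epsilon^2q(q+\epsilon)^2)=O(E)$.

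Apply Lemma 6 with $a-\sqrt\epsilon$ in place of $a$. For small $\epsilon$, the unused slack $\sqrt\epsilon\,q^4$ from Lemma 5 absorbs the $\epsilon q^4$ part of $O(E)$. The rest of $E$ is $O(\epsilon^3)(v^2+\epsilon^2)/A$. Thus (5) holds with $f=\ln A+y/A$, where
$$y=\alpha\epsilon^2(v+\ell)^2+\beta\lambda\epsilon v^2+C\epsilon^{5/2}(v^2+\epsilon^2),\qquad\alpha=\frac1{36a}+\zeta,$$
and $C>0$ depends only on $c$.

Since $y/A=O(\epsilon^2)$, we have $e^f\le A+(1+O(\epsilon^2))y$. Using $V+\ell I=\ell X$, we may take
$$\xi=1+\lambda^2c^2/2+(\alpha\kappa+\beta+o(1))\epsilon^4/c^4 .$$
Let $\gamma=\lambda\epsilon-\ln\xi$. Expanding the logarithm gives
$$\gamma=\frac{\epsilon^2}{2c^2}-\Big(\alpha\kappa+\beta-\frac18+o(1)\Big)\frac{\epsilon^4}{c^4},\qquad\frac1\gamma=\frac{2c^2}{\epsilon^2}+4\alpha\kappa+4\beta-\frac12+o(1).$$

In the first case $4\alpha=16/9$ and $4\beta-1/2<0.2$. In the second, $4\alpha=1+\sqrt6/3$ and $4\beta-1/2=1/6$. In both, $4\alpha\kappa+4\beta-1/2<1.985\kappa$. So for small $\epsilon$ we have $0<1/\gamma\le K-1/100$, which gives $\gamma\ge g+g^2/100=g+2\eta$. Lemmas 4 and 2 complete the proof. ∎

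A limiting form of part (b) lowers the leading constant in [12] from $23^2$ to 2 and removes the effective rank condition.

**Corollary 1.** *Let $X$ be any random symmetric matrix with mean $M$ and $\|\mathbb E[(X-M)^2]\|\le\sigma^2$. Let $\theta=t/(\sigma^2+16t^2)$ and $n\ge(2\sigma^2t^{-2}+32)\ln(2d/\delta)$. With probability at least $1-\delta$, the equation $\sum_ih(\theta(X_i-N))=0$ has a solution, and every solution satisfies $\|N-M\|\le t$.*

*Proof.* In part (b), inequalities (5) and (8) were proved for all symmetric $V$. Put $\epsilon=t/s$, $c=\sigma/s$, and $D=\Delta/s$, and let $s\to\infty$ with $V$ fixed. Then $\lambda/s\to\theta$, $g\to\theta t/2$, and $f$ converges to a function $f_\infty$ with
$$h(V\mp\theta\Delta)\pm\theta\Delta\preceq f_\infty(V)\quad\text{whenever }\|\Delta\|\le t.$$
For $V=\pm\theta(X-M)$, the limit of (8) gives $\mathbb E[e^{f_\infty(V)}]\preceq(1+\theta t/2)I$.

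By Lemma 3, with probability at least $1-\delta$ we have $\pm u^T\sum_ih(\theta(X_i-M-\Delta))u<0$ whenever $\|\Delta\|\le t$ and $\Delta u=\pm tu$. The proof of Lemma 2 now applies with $\eta=0$, straight lines as geodesics, and the convex function $F(N)=\sum_i\operatorname{tr}\Phi(\theta(X_i-N))$, where $\Phi'=h$. ∎

## 3 Computation

Start with the sample average $N_0$, stopping at once if it is singular. Repeat
$$N_{k+1}=N_k^{1/2}\exp\big(\Psi(N_k)/\Lambda\big)N_k^{1/2}$$
until $\|\Psi(N_k)\|_F\le\eta$. Each step takes $O(n)$ eigendecompositions and matrix products. The iteration is equivariant, so we may again analyze it with $M=I$. We work on the event of probability at least $1-\delta$ from Section 2.

By Lemma 1, each step lowers $F$ by at least $\eta^2/(2\Lambda)$. The root $N^*\in\mathcal B$ is a global minimizer of $F$, and convexity gives $F(N_0)-F(N^*)\le\sqrt d\,\sup|\psi|\,\rho(N_0,N^*)$. The number of steps is therefore at most
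$$2\Lambda\eta^{-2}\sqrt d\,\sup|\psi|\,\rho(N_0,N^*).$$

To bound the distance, note that (3) gives $\Psi((1-\epsilon)I)\succ0$. Since $\psi(y)\le\psi(0)+\lambda y$, this yields $N_0\succeq(1-\epsilon)|\psi(0)|\lambda^{-1}I$.

In the other direction, $\|X_i\|\le1+e^{O(n)}/\lambda$. This was shown in Section 2.1 for the first estimator. For the second, it follows from $f\ge\ln A\ge-\ln2$ and $\sum_if(V_i)\prec nI$.

Thus the number of steps is bounded by a polynomial in $n$, $d$, $1/\epsilon$, and $\ln(1/(1-\epsilon))$, and the iteration can be cut off at that bound. In exact arithmetic, the cost does not depend on the condition number of $M$.

## 4 Lower bounds

*Proof of Theorem 2.* Fix $s\in(\epsilon,1)$. Let $X$ be diagonal, with independent gamma entries of shape $c^{-2}$, so that (1) holds. Choose the mean of each entry to be $1/(1+s)$ or $1/(1-s)$ by independent fair coins.

When the scheme succeeds, comparing the diagonal of $\hat M$ with 1 identifies every coin. Let $e_n>0$ be the Bayes error for one coin. The posterior is a product measure, so $1-\delta\le(1-e_n)^d$. Hence $e_n\le2\delta/d$.

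Chernoff's theorem [4] states that $e_n=\exp(-(C+o(1))n)$, where $C=\max_{0\le x\le1}(-\ln\int f_0^xf_1^{1-x})$ and $f_0,f_1$ are the two densities. With $\theta=\operatorname{artanh}(s)/s$, the gamma integral gives
$$c^2C=-\tfrac12\ln(1-s^2)+\max_{|t|\le s}\,[\ln(1+t)-\theta t].$$
The first term is at most $s^2/2+s^4/(4(1-s^2))$. The maximum is at most $\theta-1-\ln\theta\le(\theta-1)^2/2$. Cauchy–Schwarz applied to $\theta-1=\sum_{k\ge1}s^{2k}/(2k+1)$ gives $(\theta-1)^2\le s^4/(4(1-s^2))$.

Therefore $c^2C\le s^2/(2(1-s^2))$, and $n\ge(2c^2s^{-2}-2c^2-o(1))\ln(2d/\delta)$. Let $s$ decrease to $\epsilon$. ∎

In one dimension, Huber's estimate cannot decrease when a draw is increased. That property has a price for matrices, already when $d=2$.

**Proposition 1.** *Let $T$ be a deterministic estimator on $n$ draws, defined for $d=1$ and $d=2$. Suppose that $T$ is symmetric in the draws, equivariant under $X_i\mapsto BX_iB^T$ for invertible $B$, and acts entry by entry on diagonal matrices. Suppose also that it preserves the Loewner order. If $T$ is an $(\epsilon,\delta)$-ras for $d=1$ and $c=\epsilon<1/2$, then*
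$$n\ge\frac1{2\epsilon}\Big[\frac{\ln(1/\delta)}{\ln(2/\epsilon^2)}-1\Big].$$

For the same parameters, Theorem 1(b) has $K\le42$, however small $\epsilon$ is.

*Proof.* We use the classical argument that matrix monotonicity implies concavity (see [7]). Let $x,y\in(0,\infty)^n$ and $m=(x+y)/2$. Rotating $\operatorname{diag}(x_i,y_i)$ through $45^\circ$ gives a matrix with both diagonal entries equal to $m_i$. For any $s>0$ and large enough $t$, this matrix is $\preceq\operatorname{diag}((1+s)m_i,t)$.

Applying $T$ and comparing upper left entries gives $(T(x)+T(y))/2\le(1+s)T(m)$. So $T$ is midpoint concave. Averaging over permutations gives $T(x)\le\bar x\,T(1,\dots,1)$, where $\bar x$ is the sample average. By monotonicity this extends to $x$ with zero entries. The constant distribution shows that $T(1,\dots,1)\le1+\epsilon$.

Let $X=1+\epsilon^2$ with probability $1/(1+\epsilon^2)$, and $X=0$ otherwise. This has mean 1 and variance $\epsilon^2$. If the first $\lceil2\epsilon n\rceil$ draws vanish, then $T\le(1+\epsilon)(1+\epsilon^2)(1-2\epsilon)<1-\epsilon$. Hence $\delta\ge(\epsilon^2/2)^{2\epsilon n+1}$. ∎

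## 5 Conclusion

Under a bound on the relative standard deviation, a positive definite mean can be estimated in every direction with the same leading constant as a scalar mean. The nuisance factor remains second order in $\epsilon$, and the dimension enters only through $\ln(2d/\delta)$. Geodesic convexity reduces the analysis to the boundary of the target set, and the quartic slack in Catoni's inequality lets two Chernoff bounds control that entire boundary.

We have not made $\epsilon_0(c)$ explicit or determined the best lower order term. For small $\epsilon$, that term lies between $-2c^2$ and $2(1+c^2)$.
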